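# How Many Silhouettes Determine a Persistence Diagram?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological causal effects are defined through power-weighted silhouettes, but the hypothesis of interest concerns persistence diagrams. We determine how many power exponents are needed to close this gap. The least number of exponents that distinguishes all diagrams with at most $N$ distinct points, up to a common multiple of the multiplicities, is exactly the least $k$ with $(k+1)3^k>2N$. Almost every choice of $k$ exponents attains this value, and so does $s+1,\dots,s+k$ for all but countably many $s>0$. The exponents $1,\dots,k$, in contrast, require $k$ of order $\sqrt N$. We also show that one silhouette with a generic exponent determines the distribution of lifetimes of every finite diagram, whatever its size.

## 1 Introduction

The power-weighted silhouette of Chazal et al. (2014) turns a persistence diagram into one curve. It averages a tent function for each feature, with weight equal to the feature's lifetime raised to an exponent $r$. Kim and Lee (2026) define treatment effects as contrasts of silhouettes, and use them to test whether treatment leaves the diagram unchanged. They caution that averaging may hide how many features have changed, and they regard $r$ as a choice of emphasis. Souto and Diamantis (2026a, 2026b) stress that silhouettes are not injective, so a vanishing contrast does not imply equal diagrams. The second of these papers also provides joint prediction bands for a finite set of exponents.

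This raises a design question. *How many exponents must be fixed in advance so that no change to a diagram with $N$ points goes unseen, and does it matter which ones are used?*

To our knowledge, the question has not been studied. The closest result is due to Bubenik (2020), who recovers diagrams from an average persistence landscape by finding three-term arithmetic progressions among its critical points. We use the same progressions. His theorem requires the diagrams to be free of arithmetic coincidences, whereas we allow arbitrary diagrams and place the condition on the exponents, which the analyst controls. The full landscape of one diagram is invertible, but consists of up to $N$ curves. General separation theorems for multisets count dimensions and use a number of generic measurements that is linear in $N$ (Amir et al., 2023).

There is also an analogy with discrete tomography. Matoušek et al. (2008) show that $k$ generic projections determine planar sets of size $2^{ck/\log k}$, and that no $k$ projections determine all sets beyond an exponential size. For silhouettes we find the threshold exactly.

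**Illustrative example.** Write $\delta_{(a,b)}$ for a feature born at $a$ and dying at $b$, and $\Lambda_{(a,b)}$ for its tent. Suppose that treatment turns
$$\mathcal D=\delta_{(0,8)}+4\delta_{(8,10)}+8\delta_{(9,11)}+4\delta_{(10,12)}$$
into
$$\mathcal D'=2\delta_{(0,4)}+4\delta_{(2,6)}+2\delta_{(4,8)}+2\delta_{(8,12)}.$$
One long feature and sixteen short ones become ten of medium length. Yet for $r=1$ both silhouettes equal $(\Lambda_{(0,8)}+\Lambda_{(8,12)})/5$. Our results show that, outside a countable set of exponents, a change in the distribution of lifetimes can never be hidden in this way.

**Contributions.** We prove that one generic silhouette determines the lifetime distribution (Theorem 4.2). We then show that two non-proportional diagrams sharing $k$ generic silhouettes have at least $(k+1)3^k$ distinct points between them (Theorem 4.3). A construction valid for every set of $k$ exponents matches this bound (Theorem 5.1). For example, six generic exponents distinguish all diagrams with up to 2,551 distinct points, and no six exponents do so for 2,552. For the exponents $1,\dots,k$, the threshold is only of order $k^2$ (Theorem 5.3).

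## 2 Preliminaries: Silhouettes and Exponential Sums

This section fixes notation. Appendix A collects the algebraic background, and Appendix B contains the proofs.

**Persistence diagrams.** A diagram $\mathcal D$ is a nonempty finite multiset of points $p=(a_p,b_p)$ with $-\infty<a_p<b_p<\infty$, viewed as an integer-valued measure. We write $|\mathcal D|$ for its total mass, $\#\mathcal D$ for its number of distinct points, and $\bar{\mathcal D}=\mathcal D/|\mathcal D|$. The *lifetime distribution* is the law of $b_p-a_p$ under $\bar{\mathcal D}$. The half-lifetime of $p$ is $h_p=(b_p-a_p)/2$, and its *knots* are $a_p$, $a_p+h_p$ and $b_p$.

**Weighted silhouettes.** Let $\Lambda_p(t)=\max\{0,\min\{t-a_p,b_p-t\}\}$. For a finitely supported real measure $\nu$, set
$$U_\nu(t,r)=\sum_p\nu_p\,h_p^r\,\Lambda_p(t),\qquad S_\nu(r)=\sum_p\nu_p\,h_p^r .$$
The silhouette with exponent $r>0$ is $\phi(t;\mathcal D,r)=U_{\mathcal D}(t,r)/S_{\mathcal D}(r)$. We assume that the observation window contains all births and deaths, so silhouettes are functions on $\mathbb R$. They depend on $\mathcal D$ only through $\bar{\mathcal D}$, which is therefore the most they can determine.

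**Exponential sums.** An exponential sum is a finite sum $Z(r)=\sum_{\gamma>0}z_\gamma\gamma^r$. Its *bases* are the $\gamma$ with $z_\gamma\ne0$. By Rolle's theorem, a nonzero real sum with $m$ bases has at most $m-1$ real zeros. For a finitely generated group $\Gamma\subset(0,\infty)$, the sums with rational coefficients and bases in $\Gamma$ form a Laurent polynomial ring $\mathbb Q[\Gamma]$.

Given $\nu$, let $c_h(y)$ be its mass at the point $(y-h,y+h)$, and define
$$w_h(x)=c_h(x-h)-2c_h(x)+c_h(x+h),\qquad W_x(r)=\sum_{h>0}w_h(x)\,h^r. \tag{1}$$
The next lemma lists the properties of these sums that we need.

**Lemma 2.1 (Slope changes).**

(a) *$U_\nu(\cdot,r)\equiv0$ if and only if $W_x(r)=0$ for all $x$.*

(b) *If $c_h$ is not identically zero on a coset of $h\mathbb Z$, then $w_h$ is nonzero at three or more points of that coset.*

(c) *If $f,g:\mathbb R\to\mathbb C$ are $\mathbb Q$-linear and $B\subset\mathbb R$ satisfies $B+h=B$, then*
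$$\sum_{x\in B}f(x)g(x)w_h(x)=2f(h)g(h)\sum_{y\in B}c_h(y).$$

## 3 Framework

Fix a homology degree, and let $\mathcal D^0,\mathcal D^1$ be a unit's potential diagrams under control and treatment. For a set $R=\{r_1,\dots,r_k\}$ of $k\ge1$ positive exponents, define
$$\Phi_R(\mathcal D)=\big(\phi(\cdot;\mathcal D,r)\big)_{r\in R}.$$
Assume consistency, positivity, and conditional independence of treatment and each $\mathcal D^a$ given covariates. The observed silhouettes then identify the law of $\Phi_R(\mathcal D^a)$. In particular they identify the topological average treatment effect (TATE) of Kim and Lee (2026),
$$\psi_r(t)=\mathbb E\{\phi(t;\mathcal D^1,r)-\phi(t;\mathcal D^0,r)\},\qquad r\in R.$$
Our concern is the remaining step, from silhouettes to diagrams.

**Definition 3.1.** Diagrams $\mathcal D,\mathcal D'$ are *$R$-twins* if $\Phi_R(\mathcal D)=\Phi_R(\mathcal D')$ and $\bar{\mathcal D}\ne\bar{\mathcal D}'$. The set $R$ *separates* a class of diagrams if the class contains no $R$-twins.

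A treatment that replaces a diagram by its twin cannot be detected from these silhouettes at any sample size.

We next specify the exponents that we call generic. An *exponential derivation* is a derivation $\partial:\mathbb R\to\mathbb R$ satisfying $\partial e^z=e^z\partial z$. Reals $s_1,\dots,s_m$ are *exponentially independent* if there are exponential derivations with $\partial_js_l=\mathbb 1(j=l)$. We call $R$ *generic* if the following hold.

- **(G1)** $R\subset\mathbb Q(s_1,\dots,s_m)$ for some exponentially independent $s_1,\dots,s_m$.
- **(G2)** The numbers $1,1/r_1,\dots,1/r_k$ are linearly independent over $\mathbb Q$.

These conditions do not involve the diagrams, and they pass to nonempty subsets of $R$. They can be met by randomization.

**Lemma 3.2 (Existence of generic exponents).** *The set $\{r_1,\dots,r_k\}$ is generic for Lebesgue-almost every $(r_1,\dots,r_k)\in(0,\infty)^k$. For all but countably many $s>0$, the sets $\{s\}$ and $\{s+1,\dots,s+k\}$, $k\geq1$, are generic.*

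**Remark 1 (Order of choices).** The exponents are chosen first, and the guarantees below hold for all diagrams, including those whose lifetimes depend on $R$. For instance, lifetimes in the ratio $2^{1/r}$ have weights in the ratio $2$, however generic $r$ is. The results quantify how far such coincidences can be exploited.

## 4 Identification

Our main tool sorts lifetimes by an algebraic notion of size. A *valuation* will mean a map $v$ from a field of characteristic zero to $\mathbb R\cup\{\infty\}$ such that
$$v(xy)=v(x)+v(y),\qquad v(x+y)\ge\min\{v(x),v(y)\},$$
with $v(x)=\infty$ exactly when $x=0$, and $v=0$ on nonzero rationals. The *levels* of an exponential sum are the distinct values of $v$ on its bases.

**Proposition 4.1.** *Let $R$ be a generic set of $k$ exponents, and let $\Gamma\subset(0,\infty)$ be a finitely generated group. There is a valuation $v$ on $\mathbb R$ such that every nonzero $Z\in\mathbb Q[\Gamma]$ vanishing on $R$ has at least $k+1$ levels.*

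Rolle's theorem gives only $k+1$ distinct bases. The proposition separates them by a single valuation that works for all $Z$ at once. Its proof builds on the differential method of Ax (1971), which Bays et al. (2010) applied to generic powers. The use of valuations to study polynomial relations follows Bieri and Groves (1984).

The first consequence needs one exponent and no bound on the size of the diagrams.

**Theorem 4.2.** *Let $\{s\}$ be generic. If $\phi(\cdot;\mathcal D,s)=\phi(\cdot;\mathcal D',s)$, then $\mathcal D$ and $\mathcal D'$ have the same lifetime distribution.*

The proof uses squares of $\mathbb Q$-linear functions, a device familiar from proofs of Dehn's (1903) theorem on tiling rectangles by squares. The theorem also shows that one silhouette determines the denominator $S_{\bar{\mathcal D}}(r)$ for every $r$. This makes the remaining problem linear and leads to our main bound.

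**Theorem 4.3.** *Let $R$ be a generic set of $k$ exponents, and let $\mathcal D,\mathcal D'$ be $R$-twins. Then $\bar{\mathcal D}-\bar{\mathcal D}'$ has at least $(k+1)3^k$ atoms, including at least $(3^k-1)/2$ of each sign.*

By the second assertion, if $k>\log_3(2N+1)$, a diagram with $N$ distinct points has no twin of any size. The causal consequences are as follows.

**Corollary 4.4.** *Let $R$ be a generic set of $k$ exponents.*

(a) *The law of $\Phi_R(\mathcal D^a)$ determines the law of the lifetime distribution of $\mathcal D^a$.*

(b) *Suppose that $\#\mathcal D^0<(3^k-1)/2$ almost surely. Then $\Phi_R(\mathcal D^1)=\Phi_R(\mathcal D^0)$ almost surely if and only if $\bar{\mathcal D}^1=\bar{\mathcal D}^0$ almost surely. The same equivalence holds for equality in law.*

(c) *If treatment changes a unit's multiplicities at fewer than $(3^k-1)/2$ points and $\bar{\mathcal D}^1\ne\bar{\mathcal D}^0$, then $\Phi_R(\mathcal D^1)\ne\Phi_R(\mathcal D^0)$.*

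Part (b) places no restriction on the treated diagram, and part (c) allows arbitrarily many unchanged features.

## 5 Optimality

No choice of exponents improves on the first bound of Theorem 4.3. The following construction adapts the product form of switching components in discrete tomography (see Hajdu and Tijdeman, 2001).

**Theorem 5.1.** *For every set $R$ of $k$ positive exponents, there are $R$-twins with disjoint supports such that*
$$\#\mathcal D+\#\mathcal D'\le(k+1)3^k,\qquad \max\{\#\mathcal D,\#\mathcal D'\}\le\Big\lceil\frac{(k+1)3^k}{2}\Big\rceil,$$
*and $|\mathcal D|=|\mathcal D'|\le(2k+1)4^k/2$.*

Together, the two theorems answer the question posed in the introduction.

**Corollary 5.2.** *The least size of a set of exponents separating all diagrams with at most $N$ distinct points is*
$$k^\star(N)=\min\{k:(k+1)3^k>2N\}=\log_3N-\log_3\log N+O(1).$$
*Every generic set of this size separates them.*

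Since Theorem 5.1 also bounds the total mass, the answer remains of order $\log N$ if points are counted with multiplicity. Rational exponents with a fixed denominator behave very differently.

**Theorem 5.3.**

(a) *If $R\subset q^{-1}\mathbb N$ has $k$ elements, where $q$ is a positive integer, there are $R$-twins with $\#\mathcal D+\#\mathcal D'\le2(2k)^{q+1}+1$.*

(b) *If $R=\{1,\dots,k\}$, all $R$-twins satisfy $\#\mathcal D+\#\mathcal D'\ge k^2/24$.*

(c) *If $R=\{1,\dots,k\}$, there are $R$-twins with $O(k^4\log^2(k+1))$ points, all of multiplicity one.*

By (a) and (b), the exponents $1,\dots,k$ separate diagrams with $N$ distinct points once $k$ is of order $\sqrt N$, and not before. An arbitrarily small generic shift of the same exponents reduces this to $k^\star(N)$. Part (c) shows that a polynomial requirement persists when repeated points are excluded.

**Remark 2 (Rational shifts).** Fix $N$ and $k\ge k^\star(N)$, and consider diagrams with $|\mathcal D|\le N$. The set of $s>0$ for which $\{s+1,\dots,s+k\}$ fails to separate them is definable in the real exponential field. It is therefore a finite union of points and intervals (Wilkie, 1996). It is also countable, by Lemma 3.2 and Corollary 5.2, so it is finite. Thus all but finitely many rational shifts work for this class.

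## 6 Examples

**The smallest generic twins.** For any $r>0$, put $h=2^{1/r}$ and
$$\mathcal D=2\delta_{(0,2)}+2\delta_{(2h,2h+2)}+2\delta_{(1,1+2h)},\qquad \mathcal D'=4\delta_{(h,h+2)}+\delta_{(0,2h)}+\delta_{(2,2+2h)}.$$
Both diagrams have four lifetimes equal to $2$ and two equal to $2h$, so their denominators agree. For $\nu=\mathcal D-\mathcal D'$, every $W_x(r)$ is a multiple of $2-h^r=0$. Hence they are $\{r\}$-twins with six distinct points, attaining Theorem 4.3 for $k=1$.

**Exact capacities.** Corollary 5.2 gives the largest $N$ that $k$ exponents can handle.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| $N$ | 2 | 13 | 53 | 202 | 728 | 2,551 | 29,524 | 324,769 |

**Average effects.** Suppose that treatment converts a fixed diagram $\mathcal D$ into a fixed $\mathcal D'$ for a fraction $\pi>0$ of units, and leaves the others unchanged. Then $\psi_r=\pi\{\phi(\cdot;\mathcal D',r)-\phi(\cdot;\mathcal D,r)\}$, so our thresholds apply directly to the TATE.

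Heterogeneous effects can still cancel. Let $\mathcal D^0$ and $\mathcal D^1$ each consist of one point, drawn uniformly from the respective lists
$$(0,4),(4,6),(5,7),(5,7),(6,8)\qquad\text{and}\qquad(0,2),(1,3),(1,3),(2,4),(4,8).$$
The identity $\Lambda_{(0,4)}=\Lambda_{(0,2)}+2\Lambda_{(1,3)}+\Lambda_{(2,4)}$ and its translate give $\psi_r\equiv0$ for every $r$. For this reason Corollary 4.4 concerns units and laws, and cannot be extended to means in general.

## 7 Discussion

The exponent of a silhouette affects what can be identified. One generic exponent preserves the lifetime distribution, and about $\log_3N$ preserve the whole normalized diagram. Consecutive integers preserve far less. An analyst who uses several exponents can obtain the optimal worst-case guarantee by adding one random shift to them.

These results concern exact equality. They give no lower bound on the size of a nonzero contrast, and hence no sample-size guarantee, nor do they give a reconstruction algorithm. Also, while the total count in Theorem 4.3 is exact, its bound for each sign may fall short by a factor of order $k$. The number of exponents needed to exclude twins of unrestricted size is therefore determined only up to an additive $O(\log\log N)$.

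# Appendix

## A Standard Tools

**Valuations.** We use the following facts (Engler and Prestel, 2005). In a vanishing finite sum of nonzero terms, the least valuation is attained at least twice. A valuation can be given arbitrary real values on finitely many elements that are algebraically independent over $\mathbb Q$. Every valuation extends to every larger field.

For a valuation on $\mathbb R$ and $h\neq0$, the set $\{y:v(y)>v(h)\}$ is a $\mathbb Q$-subspace not containing $h$. Hence there is a $\mathbb Q$-linear map $f_h:\mathbb R\to\mathbb Q$ with
$$f_h(h)=1,\qquad f_h(y)=0\ \text{ whenever } v(y)>v(h). \tag{2}$$

**Differentials.** For fields $C\subset E$ of characteristic zero, $\Omega_{E/C}$ denotes the space of Kähler differentials. Elements are algebraically independent over $C$ exactly when their differentials are linearly independent over $E$.

We also use a lemma of Ax, in the form given by Rosenlicht (1976, Proposition 4). Suppose that $c_1,\dots,c_q\in C$ are linearly independent over $\mathbb Q$, and that $\sum_lc_l\,du_l/u_l=du$ in $\Omega_{E/C}$ for some $u_l\in E^\times$ and $u\in E$. Then every $u_l$ is algebraic over $C$.

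**Exponential derivations.** For a finite set $T\subset\mathbb R$, let $\operatorname{ecl}(T)$ consist of the coordinates of nonsingular real solutions of square systems of exponential-polynomial equations, with integer coefficients and parameters in $T$. There are countably many such systems and their nonsingular solutions are isolated, so $\operatorname{ecl}(T)$ is countable. By Kirby (2010, Theorem 1.1), $s\notin\operatorname{ecl}(T)$ if and only if some exponential derivation vanishes on $T$ but not at $s$. The real case is due to Wilkie.

**The Hobby–Rice theorem.** Given $k$ real integrable functions $g_i$ on $[0,1]$, there are $l\le k$ and $0=h_0<h_1<\dots<h_{l+1}=1$ such that $\sum_{j=0}^l(-1)^j\int_{h_j}^{h_{j+1}}g_i=0$ for every $i$ (Hobby and Rice, 1965).

## B Proofs

### B.1 Proof of Lemma 2.1

The slope of $\Lambda_p$ jumps by $1,-2,1$ at its three knots. Thus $W_x(r)$ is the slope jump of $U_\nu(\cdot,r)$ at $x$. This function is continuous, piecewise linear and compactly supported, which gives (a).

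For (b), let $y_-\le y_+$ be the extreme points of the support of $c_h$ in the coset. Then $w_h$ is nonzero at $y_--h$ and $y_++h$. If it vanished at all coset points strictly between these two, $c_h$ would be affine on that stretch and zero at both ends. This contradicts $c_h(y_-)\neq0$.

Part (c) follows by summation by parts from
$$f(y-h)g(y-h)-2f(y)g(y)+f(y+h)g(y+h)=2f(h)g(h).\qquad\square$$

### B.2 Proof of Lemma 3.2

For each $j$, the set of tuples with $r_j\in\operatorname{ecl}\{r_l:l\ne j\}$ is a countable union of projections of locally closed sets, so it is Borel. Its sections in the $j$th coordinate are countable, so it is null. By Kirby's theorem, almost every tuple is exponentially independent. Such a tuple is also algebraically independent, which gives (G2).

If $s\notin\operatorname{ecl}(\emptyset)$, then (G1) holds for the other sets in the lemma with $m=1$. Moreover, $s$ is transcendental, and the rational functions $1,1/X,1/(X+1),\dots,1/(X+k)$ are linearly independent. This gives (G2). $\square$

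### B.3 Proof of Proposition 4.1

Take $s_l$ and $\partial_l$ from (G1). Put $K=\mathbb Q(s_1,\dots,s_m)$, $C=\bigcap_l\ker\partial_l$, and $r_0=1$. The $s_l$ are algebraically independent over the field $C$, because $\partial_js_l=\mathbb 1(j=l)$. For $z\in\mathbb R$, define
$$\varepsilon(z)=d(e^z)/e^z,\qquad\omega(z)=\varepsilon(z)-dz.$$
Both are $\mathbb Q$-linear in $z$. The first lemma is a step in the proof of Ax (1971), included for completeness.

**Lemma B.1.** *If $z_1,\dots,z_p$ are $\mathbb Q$-linearly independent modulo $C$, then the $\omega(z_j)$ are $\mathbb R$-linearly independent in $\Omega_{\mathbb R/C}$.*

*Proof.* Suppose not. Take a shortest nontrivial relation $\sum_ja_j\omega(z_j)=0$, scaled so that one coefficient is $1$. The Lie derivative
$$a\,db\mapsto(\partial_la)\,db+a\,d(\partial_lb)$$
annihilates every $\omega(z)$. Applying it gives the shorter relation $\sum_j(\partial_la_j)\omega(z_j)=0$, so every $a_j$ lies in $C$.

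Write $a_j=\sum_in_{ji}c_i$, where the $c_i$ form a $\mathbb Z$-basis of the group generated by the $a_j$. With $u_i=\exp(\sum_jn_{ji}z_j)$, the relation becomes
$$\sum_ic_i\,du_i/u_i=d\Big(\sum_ja_jz_j\Big).$$
Each $u_i$ is therefore algebraic over $C$, and so is annihilated by every $\partial_l$. Hence $\sum_jn_{ji}z_j\in C$ for all $i$. Independence forces all $n_{ji}=0$, a contradiction. $\square$

The second lemma says that algebraic relations arising from different exponents impose independent constraints.

**Lemma B.2.** *Let $z_1,\dots,z_n$ be $\mathbb Q$-linearly independent reals. Suppose that reals $c_{ij}$, $0\le i\le k$, $1\le j\le n$, satisfy*
$$\sum_ic_{ij}=0\ \text{ for every }j,\qquad\sum_jc_{ij}\,\varepsilon(r_iz_j)=0\ \text{ in }\Omega_{\mathbb R/\mathbb Q}\text{ for every }i.$$
*Then all $c_{ij}$ are zero.*

*Proof.* Regard $\mathcal T=\mathbb R\otimes_{\mathbb Q}\mathbb R$ as a real vector space through its right factor. Let $\mathcal N\subset\mathcal T$ be the kernel of $z\otimes a\mapsto a\,\varepsilon(z)\in\Omega_{\mathbb R/\mathbb Q}$. Let $\varpi:\mathcal T\to\mathbb R\otimes_K\mathbb R$ be the natural map.

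*Step 1: $\varpi$ is injective on $\mathcal N$.* Let $\xi=\sum_jy_j\otimes a_j$ lie in $\mathcal N\cap\ker\varpi$. We may choose the $y_j$ to be $\mathbb Q$-linearly independent, with the first $p$ independent modulo $C$ and the rest in $C$.

The kernel of $\varpi$ is spanned by the elements $\kappa z\otimes a-z\otimes\kappa a$ with $\kappa\in K$. The map $z\otimes a\mapsto a\,dz$ sends such an element to $az\,d\kappa$, which lies in the span of the $ds_l$. Since also $\xi\in\mathcal N$, we obtain
$$\sum_ja_j\,\omega(y_j)=\sum_lb_l\,ds_l$$
for some reals $b_l$. The linear functional induced by $\partial_l$ annihilates the left side, so $b_l=0$ for every $l$.

Now pass to $\Omega_{\mathbb R/C}$. There $\omega(y)=0$ for $y\in C$, since then $e^y\in C$ as well. Lemma B.1 gives $a_1=\dots=a_p=0$. The remaining $y_j$ lie in $C$ and are $\mathbb Q$-independent. They are therefore $K$-independent, because the $s_l$ are algebraically independent over $C$. Thus $\varpi\xi=0$ forces the remaining $a_j$ to vanish.

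*Step 2: independence over a larger ring.* The ring $\mathcal K=K\otimes_{\mathbb Q}\mathbb R$ is a localization of a polynomial ring over $\mathbb R$, so it is a domain. A $K$-basis of $\mathbb R$ gives a basis of $\mathcal T$ as a free $\mathcal K$-module. In this basis, $\varpi$ applies the multiplication map $\mathcal K\to\mathbb R$ to each coordinate.

Let $e_1,\dots,e_q\in\mathcal N$ be $\mathbb R$-linearly independent. By Step 1, some $q\times q$ minor of their coordinate matrix has nonzero image in $\mathbb R$. That minor is nonzero in $\mathcal K$, so $e_1,\dots,e_q$ are $\mathcal K$-linearly independent.

*Step 3: conclusion.* The elements $\xi_i=\sum_jr_iz_j\otimes c_{ij}$ lie in $\mathcal N$ and satisfy $\sum_i(r_i^{-1}\otimes1)\xi_i=0$. Expand $\xi_i=\sum_l(1\otimes b_{il})e_l$ in a real basis of their span. Step 2 gives
$$\sum_ir_i^{-1}\otimes b_{il}=0\quad\text{in }\mathcal K\text{ for every }l.$$
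By (G2), all $b_{il}$ vanish. Hence every $\xi_i=0$, and the independence of the $z_j$ gives $c_{ij}=0$. $\square$

We now prove the proposition. If $\Gamma$ is trivial, there is no such $Z$. Otherwise let $\gamma_1,\dots,\gamma_n$ be a basis of $\Gamma$. For $0\le i\le k$, put $F_i=\mathbb Q(\gamma_1^{r_i},\dots,\gamma_n^{r_i})$, and choose a transcendence basis $(t_{il})_l$ of $F_i$.

**Independent copies of the fields.** Let $\mathcal A=F_0\otimes_{\mathbb Q}\dots\otimes_{\mathbb Q}F_k$, and let $\mu:\mathcal A\to\mathbb R$ be multiplication. Choose a minimal prime $\mathfrak p$ of $\mathcal A$ contained in $\ker\mu$. Let $E$ be the fraction field of $\mathcal A/\mathfrak p$, with embeddings $\iota_i:F_i\to E$.

The ring $\mathcal A$ is free over the domain $\bigotimes_i\mathbb Q((t_{il})_l)$, and a minimal prime consists of zero divisors. Hence $\mathfrak p$ meets that domain only in $0$. The elements $\iota_i(t_{il})$ are therefore jointly algebraically independent.

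**Algebraic independence of ratios.** We claim that the $kn$ elements
$$y_{ij}=\iota_i(\gamma_j^{r_i})/\iota_0(\gamma_j),\qquad1\le i\le k,\ 1\le j\le n,$$
are algebraically independent over $\mathbb Q$. Write $d(\gamma_j^{r_i})/\gamma_j^{r_i}=\sum_lJ_{ijl}\,dt_{il}$ with $J_{ijl}\in F_i$. The coordinates of the $dy_{ij}/y_{ij}$ with respect to the $d\iota_i(t_{il})$ form a matrix $\mathsf M$ over $\mathcal A/\mathfrak p$. Row $(i,j)$ has entries $\iota_i(J_{ijl})$ in block $i$, entries $-\iota_0(J_{0jl})$ in block $0$, and zeros elsewhere.

Suppose that reals $c_{ij}$ give a linear relation among the rows of $\mu(\mathsf M)$, and set $c_{0j}=-\sum_{i\ge1}c_{ij}$. Reading the relation block by block gives the hypotheses of Lemma B.2 with $z_j=\log\gamma_j$, so the relation is trivial. Thus $\mu(\mathsf M)$ has a nonzero minor of order $kn$, and so does $\mathsf M$. This proves the claim.

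**The valuation.** Choose a valuation $\tilde v$ on $E$ for which the numbers $\tilde v(y_{ij})$ are $\mathbb Q$-linearly independent. Let $v$ extend $\tilde v\circ\iota_0$ from $F_0$ to $\mathbb R$, and put $v_i(\gamma)=\tilde v(\iota_i(\gamma^{r_i}))$. By construction, the homomorphism
$$\Gamma^k\to\mathbb R,\qquad(\theta_1,\dots,\theta_k)\mapsto\sum_{i=1}^k\{v_i(\theta_i)-v(\theta_i)\} \tag{3}$$
is injective.

Let $Z\in\mathbb Q[\Gamma]$ be nonzero and vanish on $R$. Since $Z(r_i)=0$ in $F_i$, two distinct bases of $Z$ have the same value of $v_i$. Their ratio $\theta_i\ne1$ satisfies $v_i(\theta_i)=0$.

If $\sum_im_iv(\theta_i)=0$ for integers $m_i$, then $(\theta_i^{m_i})_i$ lies in the kernel of (3), so all $m_i=0$. The differences between levels of $Z$ thus span a $\mathbb Q$-space of dimension at least $k$. Hence there are at least $k+1$ levels. $\square$

### B.4 Proof of Theorem 4.2

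Let $n_h$ and $n'_h$ count the points of half-lifetime $h$ in $\mathcal D$ and $\mathcal D'$, with multiplicity. Let $\Gamma$ be generated by the half-lifetimes that occur. Take $v$ from Proposition 4.1 with $R=\{s\}$, so that

$(\ast)$ an element of $\mathbb Q[\Gamma]$ that vanishes at $s$ and has at most one level is zero.

Write $S=S_{\mathcal D}$, $S'=S_{\mathcal D'}$ and $\lambda=S(s)/S'(s)$. For $\mathbb Q$-linear $f,g$, define
$$B_{f,g}(r)=\sum_hn_hf(h)g(h)h^r,$$
and define $B'_{f,g}$ likewise from the $n'_h$. Applying Lemma 2.1(a) and (c) to $\mathcal D-\lambda\mathcal D'$ gives
$$B_{f,g}(s)=\lambda B'_{f,g}(s). \tag{4}$$

**Step 1: expressing $\lambda$ with rational bases.** Let $h_*$ minimize $v$ among the half-lifetimes, and take $f=f_{h_*}$ from (2). The sums $P=B_{f,f}$ and $Q=B'_{f,f}$ have nonnegative rational coefficients, and at least one of them is nonzero. By (4), both are nonzero. They are therefore positive on $\mathbb R$, and $\lambda=P(s)/Q(s)$.

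For $\mathbb Q$-linear $g:\mathbb R\to\mathbb Q$, the sum $QB_{f,g}-PB'_{f,g}$ vanishes at $s$, and all its bases have valuation $2v(h_*)$. By $(\ast)$,
$$QB_{f,g}=PB'_{f,g}. \tag{5}$$
On the finite-dimensional span of the half-lifetimes, every complex-valued $\mathbb Q$-linear map is a complex combination of rational-valued ones. So (5) also holds when $g$ is a field embedding $\sigma:\mathbb Q(\Gamma)\to\mathbb C$.

Let $\tau_\sigma$ be the automorphism of $\mathbb C[\Gamma]$ that multiplies the coefficient of $\gamma^r$ by $\sigma(\gamma)$. Put $T(r)=\sum_hn_hf(h)h^r$, and define $T'$ likewise. Since $Q\ne0$, we have $T'\ne0$. Equation (5) says that $P/Q=\tau_\sigma(T/T')$ for every $\sigma$. Hence $P/Q$ is fixed by $\tau=\tau_\sigma\tau_{\mathrm{id}}^{-1}$, which multiplies the coefficient of $\gamma^r$ by $\sigma(\gamma)/\gamma$.

Write $P/Q=P_0/Q_0$ in lowest terms in $\mathbb Q[\Gamma]$, normalized so that $1$ is a base of $Q_0$. The two sums remain coprime over $\mathbb C$, so $\tau Q_0$ is a unit multiple of $Q_0$. Units are monomials, and $\tau$ preserves both the set of bases and the coefficient of the base $1$. Thus $\tau Q_0=Q_0$, and then $\tau P_0=P_0$.

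It follows that every base of $P_0$ or $Q_0$ is fixed by every embedding $\mathbb Q(\Gamma)\to\mathbb C$, and so is rational. Since $Q_0$ divides $Q$, it has no real zeros. Therefore $\rho=P_0/Q_0$ is defined on $\mathbb R$, and $\rho(s)=\lambda$.

**Step 2: an identity for all exponents.** Group the half-lifetimes into classes $H$ modulo multiplication by positive rationals, and choose representatives $h_H$. Define
$$Z_H(r)=\sum_{h\in H}\{Q_0(r)n_h-P_0(r)n'_h\}\,(h/h_H)^2h^r.$$
This sum lies in $\mathbb Q[\Gamma]$, and its bases are rational multiples of $h_H$. For every $\mathbb Q$-linear $g:\mathbb R\to\mathbb Q$,
$$\sum_Hg(h_H)^2Z_H=Q_0B_{g,g}-P_0B'_{g,g}, \tag{6}$$
and the right side vanishes at $s$ by (4).

Suppose that some $Z_H$ is nonzero. Choose such a class with $v(h_H)$ least, and take $g=f_{h_H}$. The left side of (6) is then nonzero, since different classes contribute different bases, and it has exactly one level. This contradicts $(\ast)$. Hence every $Z_H$ is zero, and the identity $\sum_Hh_H^2Z_H=0$ reads
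$$\rho(r)=S(r+2)/S'(r+2)\qquad\text{for all }r\in\mathbb R. \tag{7}$$

**Step 3: the ratio is constant.** By (7), $\rho(s-2)=\lambda=\rho(s)$. Thus the sum
$$P_0(r)Q_0(r-2)-P_0(r-2)Q_0(r)$$
vanishes at $s$. Its coefficients and bases are rational, so it is zero by $(\ast)$. Hence $\rho$ has period $2$.

By (7), we also have $\rho(r)\sim c\theta^r$ as $r\to\infty$ for some $c,\theta>0$. Periodicity forces $\theta=1$ and $\rho\equiv c$. Therefore $S=cS'$, and $n_h=cn'_h$ for every $h$. $\square$

### B.5 Proof of Theorem 4.3

Let $\nu=\bar{\mathcal D}-\bar{\mathcal D}'$, a nonzero measure with rational masses, and define $W_x$ by (1). Theorem 4.2, applied to $r_1$, gives $S_{\bar{\mathcal D}}=S_{\bar{\mathcal D}'}$. Thus $U_\nu(\cdot,r)\equiv0$ for $r\in R$, and every $W_x$ vanishes on $R$.

Take $v$ from Proposition 4.1 for the group generated by the half-lifetimes. The finite set $X=\{x:W_x\not\equiv0\}$ is nonempty by Lemma 2.1(b). For each $x\in X$, the sum $W_x$ has at least $k+1$ levels.

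**A ternary tree.** A *ball with threshold $\beta$* is a set $\{y:v(y-x)>\beta\}$, where $\beta=-\infty$ gives all of $\mathbb R$. Call such a ball $B$ a *cluster of depth $j$* if it meets $X$ and the sums $W_x$, $x\in B$, together have at most $j$ levels that are $\le\beta$. In particular, $\mathbb R$ is a cluster of depth $0$.

Let $B$ be a cluster of depth $j\le k$. Its sums must have a level above $\beta$. Let $\beta'$ be the least such level, attained by a base $h=h(B)$ of some $W_x$ with $x\in B$. By Lemma 2.1(b), the coset $x+h\mathbb Z$ contains three points $x_1,x_2,x_3$ of $X$. They lie in $B$, and their pairwise differences have valuation exactly $\beta'$. The balls
$$\{y:v(y-x_l)>\beta'\},\qquad l=1,2,3,$$
are therefore disjoint subsets of $B$. Each is a cluster of depth $j+1$, since $\beta'$ is the only additional level to be counted. Iterating gives a complete ternary tree of clusters of depths $0,\dots,k+1$.

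**The total count.** The leaves are disjoint and each meets $X$, so $|X|\ge3^{k+1}$. Each $x\in X$ is a knot of at least $k+1$ atoms of $\nu$, one for each base of $W_x$. Each atom has three knots. Hence $\nu$ has at least $(k+1)3^k$ atoms.

**The count for each sign.** Let $B$ be a cluster in the tree of depth $j\le k-1$, with $\beta,\beta',h$ as above. The sum
$$Z=\sum_{x\in B}f_h(x)^2\,W_x$$
has rational coefficients and vanishes on $R$. If $v(h')>\beta$, then $B+h'=B$. By Lemma 2.1(c), the coefficient of $(h')^r$ in $Z$ is then
$$2f_h(h')^2\sum_{y\in B}c_{h'}(y).$$
This is zero when $v(h')>\beta'$. Thus $Z$ has at most $j+1\le k$ levels, and so $Z=0$. Taking $h'=h$ gives $\sum_{y\in B}c_h(y)=0$.

Since $c_h$ is not identically zero on $B$, it takes both signs there. So $\nu$ has a positive and a negative atom with half-lifetime $h(B)$ and midpoint in $B$. Different clusters yield different atoms, because two clusters of the tree are either disjoint or have different values of $v(h(B))$. Each sign therefore occurs at least $\sum_{j=0}^{k-1}3^j=(3^k-1)/2$ times. $\square$

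### B.6 Proof of Corollary 4.4

Let $L$ be a Borel function of the diagram that is constant on the fibers of $\Phi_R$. For a Borel set $B$, the images under $\Phi_R$ of $\{L\in B\}$ and $\{L\notin B\}$ are disjoint analytic sets. By Lusin's separation theorem, $\{L\in B\}$ is the preimage under $\Phi_R$ of a Borel set. The law of $\Phi_R$ thus determines the law of $L$.

For (a), take $L$ to be the lifetime distribution and apply Theorem 4.2.

For (b), let $L(\mathcal D)=\bar{\mathcal D}$ if $\#\mathcal D<(3^k-1)/2$, and let $L$ take one extra value otherwise. Positive atoms of $\bar{\mathcal D}-\bar{\mathcal D}'$ are points of $\mathcal D$, so Theorem 4.3 shows that $L$ is constant on fibers. This gives both forward implications, and the converses are immediate.

For (c), label the two diagrams $\mathcal D,\mathcal D'$ so that $|\mathcal D|\ge|\mathcal D'|$. At each positive atom of $\bar{\mathcal D}-\bar{\mathcal D}'$, the multiplicity in $\mathcal D$ exceeds that in $\mathcal D'$. Twins would have at least $(3^k-1)/2$ such points. $\square$

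### B.7 Proofs of Theorem 5.1 and Corollary 5.2

Apply the Hobby–Rice theorem to $g_i(u)=r_iu^{r_i-1}$. This gives a sum $\sum_{j=1}^{l+1}n_jh_j^r$ that vanishes on $R$, where $n_j=2(-1)^{j-1}$ for $j\le l$ and $n_{l+1}=(-1)^l$. Such a sum has at most $l$ zeros, so $l=k$.

Let $\Delta_j=\delta_{-h_j}-2\delta_0+\delta_{h_j}$. Define an integer measure $\nu$, with half-lifetimes $h_1,\dots,h_{k+1}$, by the convolutions
$$c_{h_j}=n_j\mathop{\ast}_{i\ne j}\Delta_i.$$
Each $c_{h_j}$ is nonzero at $\sum_{i\ne j}h_i$ and has total mass zero. Thus $\nu\ne0$ and $S_\nu\equiv0$. With $\Pi=\Delta_1\ast\dots\ast\Delta_{k+1}$, we have
$$W_x(r)=\Pi(x)\sum_jn_jh_j^r,$$
which vanishes on $R$. By Lemma 2.1(a), the positive and negative parts of $\nu$ are $R$-twins. They have equal mass, and their combined mass is at most $4^k\sum_j|n_j|=(2k+1)4^k$.

Expanding $c_{h_j}$ gives $3^k$ terms, whose signs add up to the sign of $n_j$. The $n_j$ alternate in sign. Among all $(k+1)3^k$ terms, the numbers of positive and negative ones therefore differ by at most one. Merging terms at the same point cannot increase either number. This proves Theorem 5.1.

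Translation and dilation preserve twins, so the construction fits in any observation window.

If $2N<(k+1)3^k$, Theorem 4.3 shows that every generic set of $k$ exponents separates the diagrams with at most $N$ distinct points. If $2N\ge(k+1)3^k$, Theorem 5.1 shows that no set of $k$ exponents does. This proves Corollary 5.2. $\square$

### B.8 Proof of Theorem 5.3

**(a)** Put $M=4(2k)^q$. Consider the points with knots in $\{0,\dots,M\}$ and half-lifetime $j^q$ for some $1\le j\le2k$. Each $j$ gives more than $M/2$ points, so we can select $kM+1$ of them. Their weights $h^r$ are integers for $r\in R$.

For $\nu$ supported on these points, impose
$$S_\nu(r)=0,\qquad U_\nu(t,r)=0\quad(t=1,\dots,M-1),\qquad r\in R.$$
These $kM$ homogeneous equations have integer coefficients, so they have a nonzero integer solution. By piecewise linearity, $U_\nu(\cdot,r)\equiv0$. Since $S_\nu(r)=0$, the positive and negative parts of $\nu$ are both nonempty. They are twins with at most $kM+1=2(2k)^{q+1}+1$ distinct points in total.

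**(b)** Let $\mathcal D,\mathcal D'$ be twins. Since $\int\Lambda_p=h_p^2$, the area under $\phi(\cdot;\mathcal D,r)$ is $S_{\mathcal D}(r+2)/S_{\mathcal D}(r)$. Equality of areas shows that $S_{\mathcal D}(r)/S_{\mathcal D'}(r)$ takes a common value $\lambda$ at all odd $r\le k$.

Put $\nu=\mathcal D-\lambda\mathcal D'\ne0$ and $X=\{x:W_x\not\equiv0\}$, a nonempty finite set. For $x\in X$, the sum $W_x$ has at least $\lceil k/2\rceil$ zeros. It therefore has at least $m=\lceil k/2\rceil+1$ bases.

For each pair $(x,h)$ with $w_h(x)\ne0$, choose $e\in\{-1,1\}$ with $c_h(x+eh)\ne c_h(x)$. Let $j=j(x,h)\ge1$ be least with $w_h(x+ejh)\ne0$. Such a $j$ exists because $c_h$ has finite support. On $x,x+eh,\dots,x+ejh$, the function $c_h$ is affine and nonconstant, so it is nonzero at $j$ or more of these points. Assign the corresponding atoms of $\nu$ to the pair $(x,h)$.

An atom with midpoint $y$ is assigned at most three times. Indeed, $x$ must be $y$ itself or the nearest point of $y+h\mathbb Z$ on either side at which $w_h\ne0$.

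For fixed $x$, each value of $j$ occurs for at most $|X|$ bases, because $h=|x'-x|/j$ for some $x'\in X$. The $l$th smallest of the numbers $j(x,h)$ is thus at least $l/|X|$. Consequently,
$$3(\#\mathcal D+\#\mathcal D')\ge\sum_{x\in X}\sum_hj(x,h)\ge\frac{m(m+1)}2\ge\frac{k^2}8.$$

**(c)** There are $\lfloor M^2/4\rfloor$ points with knots in $\{0,\dots,M\}$. For each subset $\mathcal D$ of them, record the $kM$ integers $S_{\mathcal D}(r)$ and $U_{\mathcal D}(t,r)$, with $1\le r\le k$ and $1\le t<M$. All of them lie in $[0,M^{k+3}]$.

For $M=\lceil C_0k^2\log(k+1)\rceil$, with $C_0$ a sufficiently large absolute constant,
$$2^{\lfloor M^2/4\rfloor}>(M^{k+3}+1)^{kM}.$$
Two distinct subsets therefore have the same record. Their total weights agree, so neither is empty, and their silhouettes agree on $R$. Distinct sets are not proportional, so they are twins with $O(k^4\log^2(k+1))$ points. $\square$
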